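# The Logic of Residual-Based Conditional Independence Tests for Categorical and Ordinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) obeys rules such as symmetry and contraction, which let us infer many CIs from a few. The residual-based tests of Ankan and Textor are symmetric by design. We determine which other rules their verdicts obey when there is no sampling error and no misspecification. For ordinal data there are none: every assignment of "accept" and "reject" to the tests on a set of variables arises from a positive distribution with three levels per variable. For categorical and mixed data there is exactly one constraint: the tests that involve at most three variables, all categorical, must agree with the CIs of some Gaussian vectors. We then show that a different statistic cannot restore the missing rules cheaply. Any population-level test that accepts all true CIs and obeys the semigraphoid rules accepts either nothing else or everything. In finite samples, power in the presence of many nuisance variables forces violations of contraction.

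## Introduction

Accepted hypotheses have consequences. A DAG can imply exponentially many CIs, yet all of them follow from one suitably chosen CI per missing edge. This reduction, like much of the reasoning in structure learning, rests on symmetry and on the rule

$$
X\perp W\mid Z\ \text{ and }\ X\perp Y\mid W,Z
\quad\Longrightarrow\quad
X\perp Y\mid Z\ \text{ and }\ X\perp W\mid Y,Z. \tag{1}
$$

Rule (1) expresses contraction, decomposition and weak union for single variables $X,Y,W$. Together with symmetry, these are the *semigraphoid* rules (Studený 2005).

In practice we apply the rules to test results. Ankan and Textor (2022) proposed tests for categorical and ordinal data that regress $X$ and $Y$ on $Z$ and average products of the residuals. The degrees of freedom do not grow with $Z$, so these tests can keep their power where stratified tests lose it. One of their design requirements was that a test should be symmetric, because CI is. This suggests a question: *which other rules of CI do these tests inherit?*

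For illustration, let $X$ and $Z$ be independent fair signs. Let $W$ equal $XZ$ and let $Y$ equal $WZ$, each with an independent 10% chance of a sign error. Table 1 shows that the verdicts violate (1). More data will not remove the conflict.

| Statement | True? | Correlation of residuals | Large-sample verdict |
|---|---|---|---|
| $X\perp W\mid Z$ | no | 0 | accept |
| $X\perp Y\mid W,Z$ | yes | 0 | accept |
| $X\perp Y\mid Z$ | no | 0.64 | reject |

*Table 1: Both premises of (1) are accepted and a conclusion is rejected.*

The cancellation in the first row is a familiar blind spot of residual tests. It leaves open whether weaker rules survive, perhaps with many premises, and whether another statistic would do better. This paper settles both points:

1. For ordinal data, symmetry is the only rule (Proposition 2).
2. For any mixture of ordinal and categorical variables, we characterize all combinations of verdicts that can occur (Proposition 3).
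3. CI has no nontrivial relaxation that obeys the semigraphoid rules (Proposition 4), and robustness to nuisance variables conflicts with (1) in finite samples (Proposition 5).

## Background & related work

We consider variables $X_1,\dots,X_m$, each declared ordinal or categorical and each with finitely many levels, at least two. All distributions are strictly positive. A *statement* $s=(i,j\mid K)$ consists of an unordered pair of distinct *endpoints* $i,j$ and a set $K$ of other indices. It is *true* if $X_i\perp X_j\mid X_K$.

Earlier work falls into three groups. First, there is the *logic of exact CI*. It has no finite axiomatization (Studený 1992), and Gaussian variables obey additional rules (Lněnička and Matúš 2007).

Second, there are *substitutes for CI*. Zero partial correlation and additive CI (Li, Chun, and Zhao 2014) obey the semigraphoid rules, but CI does not imply them. The vanishing of expected conditional covariances, or weak CI, is implied by CI but does not imply it (Daudin 1980). This gap is well known for the generalized covariance measure (Shah and Peters 2020) and motivates its weighted version (Scheidegger, Hörrmann, and Bühlmann 2022). Those results concern one statement at a time. We are not aware of a description of the weak CIs that can hold together, or of the corresponding result for partial Spearman correlations (Liu et al. 2018).

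Third, there is work on *relations between test results*. Bromberg and Margaritis (2009) use the rules of CI to correct unreliable tests, and Mazaheri, Zhang, and Uhler (2025) study statistical dependence between tests. Closest to our question, Faller and Janzing (2026) argue that tests whose results follow from others by the graphoid rules add little information. Their argument uses approximate versions of these rules for mutual information. We show that the situation is different for residual tests.

## Test logic

### Population statistic

For ordinal $X_i$, the residual of Li and Shepherd (2012), or LS residual, is

$$
R_{i\mid K}=\sum_{x}\operatorname{sgn}(X_i-x)\,p(X_i=x\mid X_K).
$$

For categorical $X_i$, let $R_{i\mid K}$ be the vector of dummy residuals $\mathbb I(X_i=x)-p(X_i=x\mid X_K)$, with one level omitted. For $s=(i,j\mid K)$ and a distribution $P$, put

$$
\Gamma_s(P)=\mathbb E\big[R_{i\mid K}R_{j\mid K}^{T}\big].
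$$

The statistics $Q_1,Q_2,Q_3$ of Ankan and Textor cover two, one and zero ordinal endpoints. Each has the form $Q=n\,\hat\gamma^T\hat\Sigma^{-1}\hat\gamma$, where $\hat\gamma$ and $\hat\Sigma$ are the sample mean and covariance of the products of estimated residuals. To exclude misspecification, we estimate conditional probabilities by their empirical frequencies, as a saturated model does.

**Proposition 1.** *If $\Gamma_s(P)=0$, then $Q$ is bounded in probability. Otherwise $Q/n$ converges in probability to a positive constant. Every true statement has $\Gamma_s(P)=0$.*

*Proof.* The vector $\hat\gamma$ lists the components of $\Gamma_s$ at the empirical distribution. Since $\Gamma_s$ is smooth near $P$, it differs from $\Gamma_s(P)$ by $O_P(n^{-1/2})$. The matrix $\hat\Sigma$ converges to the covariance of the true residual products, so the first two claims follow if that covariance is nonsingular.

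Suppose a linear combination of the products is almost surely constant. By positivity it is constant everywhere. Fixing $x_K$ and averaging over $p(x_i\mid x_K)$ shows that the constant is zero. For fixed $x_K$, the components of each residual are linearly independent functions of its endpoint. Hence all coefficients vanish.

Finally, under CI the two residuals are independent and centered given $X_K$. ∎

With a slowly growing critical value such as $\log n$, the set of accepted statements therefore equals

$$
\mathcal M(P)=\{s:\Gamma_s(P)=0\}
$$

with probability tending to one. We call $\mathcal M(P)$ the *pattern* of $P$. The tests obey a rule if every pattern satisfies it, so our task is to describe all patterns.

### Ordinal data

We begin with the case in which every test uses $Q_1$.

**Proposition 2.** *Let all variables be ordinal, with prescribed numbers of levels, each at least three. There is an $\varepsilon>0$ such that every family of numbers $\gamma_s\in(-\varepsilon,\varepsilon)$ satisfies $\gamma_s=\Gamma_s(P)$ for all $s$, for some $P$. In particular, every set of statements is a pattern.*

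*Proof.* We construct a distribution at which all $\Gamma_s$ vanish and their Jacobian is a nonsingular Gram matrix. The Appendix gives the construction. ∎

Thus even the signs of all $\binom m2 2^{m-2}$ partial Spearman correlations can be chosen independently. Three levels is the minimum when $m\ge3$. For binary variables coded as 0 and 1,

$$
\Gamma_{(1,3\mid2)}=\Gamma_{(1,3\mid\emptyset)}-\Gamma_{(1,2\mid\emptyset)}\Gamma_{(2,3\mid\emptyset)}/\operatorname{var}(X_2),
$$

so accepting $(1,2\mid\emptyset)$ and $(1,3\mid2)$ forces acceptance of $(1,3\mid\emptyset)$.

### Categorical and mixed data

Next, let $C$ be the set of categorical indices. Call $(i,j\mid K)$ a *core* statement if $|K|\le1$ and $\{i,j\}\cup K\subseteq C$.

**Proposition 3.** *Fix the type of each variable. A set $\mathcal M$ of statements is a pattern, for some numbers of levels, if and only if there are jointly Gaussian vectors $(\xi_v)_{v\in C}$ with nonsingular joint covariance such that, for every core statement,*

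$$
(i,j\mid K)\in\mathcal M\iff \xi_i\perp\xi_j\mid\xi_K.
$$

*Proof.* For necessity, give $(\xi_v)_{v\in C}$ the covariance of the dummy variables, with one level of each variable omitted. This covariance is nonsingular because $P$ is positive. If $|K|\le1$, every function of $X_K$ is affine in its dummies. The residuals in a core statement are therefore least-squares residuals, and $\Gamma_s$ is the conditional covariance of $\xi_i$ and $\xi_j$ given $\xi_K$.

For sufficiency, we shrink the Gaussian covariances without changing the core statements. We then add interactions that control every other statement separately. The Appendix gives the full argument. ∎

For categorical data, rule (1) thus holds when $Z$ is empty and fails for every other size of $Z$. More generally, *the verdict on a non-core statement is never determined by the verdicts on all other statements*.

### Relationship to ranking paradoxes

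Proposition 2 is in the spirit of the "dictionaries" of Saari (1989) for voting and Haunsperger (1992) for rank tests, which describe how rankings can change across subsets of candidates or samples. Pearl (2014) describes repeated sign reversals of one association along nested conditioning sets. Here all pairs and all conditioning sets are controlled at once. Our proof of Proposition 3 also borrows the idea of McGarvey (1953) and Moon and Moser (1967) that combinations of linear orders can produce arbitrary pairwise comparisons.

## Limits of coherent testing

We now ask whether some other statistic could keep the advantages of residual tests and also obey (1).

### Large samples

A *verdict function* assigns "accept" or "reject" to each positive distribution of finite-valued variables $(X,Y,Z_1,\dots,Z_d)$, for all $d\ge0$. We require that swapping $X$ and $Y$, or permuting the $Z$'s, does not change the verdict. No continuity is assumed. The function is *sound* if it accepts every true CI. It is *coherent* if its verdicts on the margins of any positive distribution satisfy (1).

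**Proposition 4.** *A sound and coherent verdict function either accepts exactly the true CIs or accepts everything. This also holds if only binary variables are allowed.*

*Proof.* We turn one false acceptance into an accepted marginal dependence. Conditionally independent copies amplify this dependence until any positive distribution can be simulated from it. The Appendix carries out these steps. ∎

The use of copies is inspired by the Morley sequence arguments that characterize independence relations in model theory (Adler 2009).

Proposition 4 determines the degrees of freedom of coherent Wald-type tests. Suppose a sound and coherent test accepts when $\theta(P)=0$, where $\theta$ is a smooth map into $\mathbb R^q$, $q\geq1$, with surjective derivative at some distribution satisfying the CI. Near that distribution the accepted set has codimension $q$, and it must coincide with the CI model. If $X$ and $Y$ have $k$ and $r$ levels, then

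$$
q=(k-1)(r-1)\times(\text{number of strata of }Z).
$$

These are the degrees of freedom of the stratified chi-square test.

### Nuisance variables

Ankan and Textor evaluate power after adding irrelevant variables to $Z$. Success in this experiment already forces violations of (1).

Consider any procedure that tests $(X,Y\mid Z)$ from $n$ independent observations of these variables. It may also be given the true distributions of $(X,Z)$ and $(Y,Z)$, which amounts to perfect regressions. It has *level* $\alpha$ if it rejects each true CI with probability at most $\alpha$.

**Proposition 5.** *Suppose a level-$\alpha$ procedure has power $\pi$ when $X,Y$ are fair signs with correlation $\rho^2\in(0,1)$ and $Z$ consists of $d$ further independent fair signs. Then, for some positive distribution of $(X,Y,W,Z)$, it accepts both premises of (1) and rejects $(X,Y\mid Z)$ with probability at least*

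$$
\pi-2\alpha-n^2/2^{d+1}.
$$

*Proof.* We replace $Z$ in the example of Table 1 by a random function of $Z$, and use a collision argument of the kind familiar from hardness proofs (Shah and Peters 2020). The calculation is in the Appendix. ∎

For example, the sum of true residual products can be calibrated by resampling $X$ given $Z$ (Candès et al. 2018). Its power in this experiment does not depend on $d$ and tends to one with $n$. Once $d$ is well above $2\log_2 n$, every procedure that matches this power contradicts itself on some distribution with probability at least about $1-2\alpha$.

## Applications

Our results apply to both uses of CI tests considered by Ankan and Textor.

**Proposition 6.** *Let $\mathcal G$ be a DAG, and let $L$ be any set of statements that contains the core statements. Some distribution has a pattern that agrees with d-separation in $\mathcal G$ on $L$ and disagrees with it on every other statement. If all variables are ordinal, three levels suffice.*

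*Proof.* There is a nonsingular Gaussian distribution whose CIs are exactly the d-separations of $\mathcal G$ (Spirtes, Glymour, and Scheines 2000). Apply Proposition 3 to its margin on $C$, or apply Proposition 2. ∎

### Model testing

Number the vertices of a DAG in topological order. For non-adjacent $i<j$, take the statement that conditions on the parents of $j$ and on $1,\dots,i-1$. By the semigraphoid rules, these statements imply all d-separations (Verma and Pearl 1990).

For residual tests no such reduction exists. Any single implied non-core statement can be the only statement on which the tests and the DAG disagree. A chain of 20 ordinal variables has 171 missing edges and about $4\times10^7$ implied statements, and none of their verdicts follows from the others. Extra implied tests can therefore falsify a model that passes one test per missing edge, even with unlimited data.

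### Structure learning

Run the PC algorithm with a d-separation oracle for $\mathcal G$, and let $L$ consist of its queries and the core statements. On the distribution from Proposition 6, PC with residual tests returns the equivalence class of $\mathcal G$ in large samples and meets no conflict. Yet every non-core test that it did not run contradicts $\mathcal G$.

Conversely, conflicts between residual tests need not be sampling errors. By Proposition 1, a rejection that persists in large samples is correct. Methods that repair conflicts should then withdraw one of the accepted premises.

## Conclusion

We have determined the patterns of verdicts that the tests $Q_1$, $Q_2$ and $Q_3$ can produce in large samples. Beyond symmetry, only Gaussian constraints on the core statements remain. Every nontrivial test that accepts all true CIs and obeys the semigraphoid rules must be sensitive to every form of conditional dependence.

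Our results describe what is possible, and do not say how often it happens in real data. The effects constructed in Propositions 2 and 3 can be small, and Proposition 3 uses many levels. We have not characterized the patterns of categorical variables with a prescribed number of levels. Finally, Propositions 2 and 3 concern correctly specified regressions. A misspecified version, such as one with main effects only, defines a different verdict function. Proposition 4 still shows that if it is neither exact nor trivial, it must give up soundness or coherence.

## Appendix: Proofs of propositions

### Proof for proposition 2

First take the levels $-1,0,1$. We define $P_0$ through the magnitudes $B_v=|X_v|$. With probability $1/2$ all $B_v$ equal one, and otherwise they are independent fair bits. Multiply them by independent fair signs to obtain the $X_v$. Then $P_0$ is positive and invariant under negating any single variable. Write $\mathbb E_0$ for its expectation. Its residuals are

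$$
R^0_{i\mid K}=X_iw_K,\qquad w_K=1-\tfrac12P_0(B_i=1\mid B_K),
$$

where $w_K$ does not depend on the choice of $i\notin K$.

We have $w_\emptyset=5/8$. For $K\ne\emptyset$, the probability $P_0(B_i=1\mid B_K)$ equals $1/2$ if some $B_k$ with $k\in K$ is zero, and exceeds $1/2$ otherwise. Hence

$$
w_K^2=\tfrac9{16}-c_K\prod_{k\in K}X_k^2,\qquad c_K>0.
$$

Put $g_s=R^0_{i\mid K}R^0_{j\mid K}=X_iX_jw_K^2$. These functions have mean zero. They span the same space as the monomials $x_ix_j\prod_{k\in K}x_k^2$, of which there is one per statement. The monomials are distinct and have degree at most two in each variable, so they are linearly independent on $\{-1,0,1\}^m$. Therefore the $g_s$ are linearly independent.

For small $\theta$, the function $P_\theta=P_0\,(1+\sum_t\theta_tg_t)$ is a positive distribution. Let $R^\theta$ denote its residuals. The map $\theta\mapsto(\Gamma_s(P_\theta))_s$ is smooth and vanishes at zero. Its derivatives there are

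$$
\partial_t\Gamma_s=\mathbb E_0[g_tg_s]+\mathbb E_0\big[(\partial_tR^\theta_{i\mid K})R^0_{j\mid K}\big]+\mathbb E_0\big[R^0_{i\mid K}(\partial_tR^\theta_{j\mid K})\big].
$$

The second term vanishes because its first factor does not involve $X_j$ and its second factor is odd in $X_j$. The third vanishes in the same way. The Jacobian is thus the nonsingular Gram matrix of the $g_s$, and the inverse function theorem proves the claim.

To obtain more levels, split the top level of each variable into consecutive levels using an independent die. The dice of conditioning variables do not affect any residual. Averaging a new residual over its own die gives the old residual, since comparisons within the split level cancel. The dice are independent, so every $\Gamma_s$ is unchanged. ∎

### Proof for proposition 3

It remains to prove sufficiency. Let $\mathcal M$ and $(\xi_v)_{v\in C}$ be given.

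**Step 1: Shrinking the covariances.** Pad the $\xi_v$ with independent coordinates to a common dimension $D_0$, and standardize each to have identity covariance. Let $\Sigma_{ij}$, $i\neq j$, be the cross-covariances. By nonsingularity, their operator norms are at most some $\rho<1$.

For odd $N$, let $S_{ij}$ be the restriction of $\Sigma_{ij}^{\otimes N}$ to the symmetric tensors, written in a fixed orthonormal basis. This operation respects products and transposes. It is also injective, since $(\Sigma x)^{\otimes N}=(\Sigma'x)^{\otimes N}$ implies $\Sigma x=\Sigma'x$ for odd $N$. The Gaussian conditions $\Sigma_{ij}=0$ and $\Sigma_{ij}=\Sigma_{ik}\Sigma_{kj}$ therefore become

$$
(i,j\mid\emptyset)\in\mathcal M\iff S_{ij}=0,\qquad
(i,j\mid k)\in\mathcal M\iff S_{ij}=S_{ik}S_{kj} \tag{2}
$$

for core statements. The matrices $S_{ij}$ have size $D\le(N+1)^{D_0}$ and entries bounded by $\rho^N$. If $|C|\le1$, there are no matrices, and we take $D=1$ and $\rho=0$.

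**Step 2: More flexible ordinal residuals.** For an antisymmetric function $A$ on pairs of levels of $X_v$, define the *$A$-residual*

$$
\sum_xA(X_v,x)\,p(X_v=x\mid X_K).
$$

We claim that it suffices to realize $\mathcal M$ with some $A_v$-residual in place of the LS residual of each ordinal $X_v$.

Enumerate the linear orders of the levels by $l$, and let $\operatorname{sgn}_l(x,x')$ be the sign of the comparison in order $l$. Two orders that differ by an adjacent transposition disagree on only one pair. Hence the $\operatorname{sgn}_l$ span all antisymmetric functions. They also sum to zero, by reversal. We can therefore write $A_v=\sum_l\lambda_l\operatorname{sgn}_l$ with all $\lambda_l>0$.

Let $L_v$ be independent of everything else, with probabilities $w_l\propto\sqrt{\lambda_l}$. Replace $X_v$ by $(L_v,X_v)$, ordered first by $L_v$ and then by order number $L_v$. The distribution stays positive, and conditioning on $L_v$ has no effect on other variables. When we average the new LS residual over $L_v$, comparisons between different values of $l$ cancel. What remains is

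$$
\sum_x\sum_lw_l^2\operatorname{sgn}_l(X_v,x)\,p(X_v=x\mid X_K),
$$

a positive multiple of the $A_v$-residual. Since the $L_v$ are independent, each $\Gamma_s$ is a positive multiple of its version with $A$-residuals. This proves the claim, and from now on $\Gamma_s$ denotes that version.

**Step 3: The distribution.** Number the variables so that the ordinal ones come first, and write every statement with $i<j$.

Each $X_v$ consists of a component $U_v\in\{0,\dots,D\}$ and finitely many signs, which we call *coins*. Let $\mathbb E_0$ denote expectation under the uniform distribution. Choose an orthonormal basis $1,\phi_{v1},\dots,\phi_{vD}$ of the functions of $U_v$, so that $|\phi_{va}|\le\sqrt{D+1}$. A *monomial* is a product of distinct coins and of at most one $\phi_{va}$ for each $v$. The monomials form an orthonormal basis under $\mathbb E_0$.

An *entry* $e=(i,j\mid K;a,b)$ is a non-core statement with indices $1\le a,b\le D$, where $a=1$ if $i$ is ordinal and $b=1$ if $j$ is ordinal. Each entry has its own coins, a parameter $\beta_e\in[-1,1]$, and a term $h_e$:

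| Type | Condition | Coins | $h_e$ |
|---|---|---|---|
| I | $i$ ordinal, $K=\emptyset$ | none | $\eta^2\beta_e\phi_{i1}\phi_{jb}$ |
| II | $i$ ordinal, $K\ne\emptyset$ | $F_e,G_e$ in $X_i$ | $\eta\,\psi_K(G_e+\beta_eF_e\phi_{jb})$ |
| III | $i,j$ categorical | $W_{ek}$ in $X_k$, for each $k\in K$ | $\eta\,W_e(\phi_{ia}-\beta_e\phi_{jb})$ |

Here $\psi_K=\prod_{k\in K}\phi_{k1}$ and $W_e=\prod_{k\in K}W_{ek}$. In type III, either $|K|\ge2$ or $K$ is a single ordinal variable.

Let $P$ have density $1+h$ relative to the uniform distribution, where

$$
h=\sum_{i<j\text{ in }C}\ \sum_{a,b}(S_{ij})_{ab}\,\phi_{ia}\phi_{jb}+\sum_eh_e .
$$

For ordinal $v$ we use

$$
A_v(x,x')=\phi_{v1}(x)-\phi_{v1}(x')+\sum_e\big(F_e(x)G_e(x')-G_e(x)F_e(x')\big),
$$

where the sum is over type II entries with first endpoint $v$.

We assume for now that

$$
0<\eta\le1,\qquad \rho^N\le\eta^3,\qquad |h|\le\tfrac12, \tag{3}
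$$

and verify this in Step 7. Since $\mathbb E_0h=0$, $P$ is then a positive distribution. Write $O^*(t)$ for a quantity bounded by $(D+1)^ct$, uniformly in $\beta$ and the sample point, with $c$ depending only on $m$. There are $O^*(1)$ entries, so the first two conditions in (3) give $h=O^*(\eta)$.

At a categorical endpoint we replace the dummies by the nonconstant monomials of that variable. This is an invertible linear change of the residual vector, so it does not affect whether $\Gamma_s=0$.

**Step 4: Core statements.** Each monomial of an $h_e$ involves an ordinal variable or at least three variables. Two categorical variables therefore have joint density $1+\sum_{a,b}(S_{ij})_{ab}\phi_{ia}\phi_{jb}$. For distinct $i,k\in C$, it follows that

$$
\mathbb E[\phi_{ia}\mid X_k]=\sum_b(S_{ik})_{ab}\phi_{kb},
$$

and all other nonconstant monomials of $X_i$ have conditional mean zero. For core statements, $\Gamma_{(i,j\mid\emptyset)}$ and $\Gamma_{(i,j\mid k)}$ thus equal $S_{ij}$ and $S_{ij}-S_{ik}S_{kj}$, padded with zeros. By (2), the core verdicts are correct for every $\beta$.

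**Step 5: Components that contain coins.** Consider a component of $\Gamma_s$, with conditioning set $K$, in which the monomial $g$ at a categorical endpoint $u$ contains a coin. We show that this component vanishes.

The coin is $W_{eu}$ for a type III entry $e$, whose conditioning set $T$ contains $u$ and has at least two elements. Choose $v\in T\setminus\{u\}$, and let $\tau$ flip both $W_{eu}$ and $W_{ev}$. This map preserves $P$ and acts on each variable separately. It therefore commutes with conditional expectation given $X_K$, and it negates the residual of $g$.

If $\tau$ fixes the residual at the other endpoint, the component is zero. No $A_v$ involves a $W$-coin, so the only remaining case is that the other endpoint is $v$, is categorical, and has a monomial $g'$ containing $W_{ev}$. Then $\tau$ leaves $X_K$ unchanged, so $\mathbb E[g\mid X_K]=0$. The component equals $\mathbb E_0[gg'(1+h)]$. Now $gg'$ is a monomial in $(X_u,X_v)$ that contains $W_{eu}$, whereas each monomial of $h$ containing $W_{eu}$ involves a variable outside $T$. The component is again zero.

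**Step 6: The remaining components.** All other components of non-core statements correspond to entries. Fix $e=(i,j\mid K;a,b)$ and call its component $\Gamma_e$. Setting $\beta=0$ on core statements, we claim that

$$
\Gamma_e=\eta^2\sum_{T\subseteq K}\beta_{(i,j\mid T;a,b)}+O^*(\eta^3). \tag{4}
$$

Let $h_1$ be the sum of the terms of types II and III, so that $h-h_1=O^*(\eta^2)$. For a nonconstant monomial $f$ of $X_i$ or $X_j$, write $\hat f=\mathbb E[f\mid X_K]$ and $\bar f=\mathbb E_0[fh_1\mid X_K]$. Then

$$
\hat f=\frac{\mathbb E_0[fh\mid X_K]}{1+\mathbb E_0[h\mid X_K]}=\bar f+O^*(\eta^2),\qquad \bar f=O^*(\eta).
$$

The residual at $i$ is $\phi_{ia}-\hat\phi_{ia}+\Delta_i$, where

$$
\Delta_i=\sum_{e'}\big(F_{e'}\hat G_{e'}-G_{e'}\hat F_{e'}\big)=O^*(\eta).
$$

The sum is over type II entries with first endpoint $i$, and is empty if $i$ is categorical. The same holds at $j$. Since $\mathbb E[\Delta_i\mid X_K]=\mathbb E[\Delta_j\mid X_K]=0$,

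$$
\Gamma_e=\mathbb E[\phi_{ia}\phi_{jb}]-\mathbb E[\hat\phi_{ia}\hat\phi_{jb}]+\mathbb E[\Delta_i\phi_{jb}]+\mathbb E[\phi_{ia}\Delta_j]+\mathbb E[\Delta_i\Delta_j].
$$

Under $\mathbb E_0$, the factors in each of the last three products are independent and centered given $X_K$. These products therefore have $\mathbb E_0$-mean zero. Define $\bar\Delta$ like $\Delta$, with bars in place of hats. Using $\mathbb E[\,\cdot\,]=\mathbb E_0[\,\cdot\,(1+h)]$, we obtain

$$
\Gamma_e=\mathbb E_0[\phi_{ia}\phi_{jb}h]-\mathbb E_0[\bar\phi_{ia}\bar\phi_{jb}]+\mathbb E_0[\bar\Delta_i\phi_{jb}h_1]+\mathbb E_0[\phi_{ia}\bar\Delta_jh_1]+O^*(\eta^3).
$$

We evaluate the four terms in turn.

*First term.* Every monomial of $h_1$ contains a coin. The term is therefore $\eta^2\beta_{(i,j\mid\emptyset;a,b)}$ if $i$ is ordinal, and $(S_{ij})_{ab}=O^*(\eta^3)$ otherwise.

*Second term.* By orthonormality, $\mathbb E_0[\bar\phi_{ia}\bar\phi_{jb}]$ is the sum, over monomials $\chi$ of $X_K$, of the product of the coefficients of $\phi_{ia}\chi$ and $\phi_{jb}\chi$ in $h_1$. These are distinct monomials with the same coins. The only such pairs in $h_1$ are the two monomials of a type III entry. Thus $\chi=W_{e'}$ with $e'=(i,j\mid T;a,b)$ and $T\subseteq K$. Including the minus sign, each such $e'$ contributes $\eta^2\beta_{e'}$.

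*Third term.* Take a type II entry $e'=(i,j'\mid T;1,b')$. Each of its two coins occurs in exactly one monomial of $h_1$. If $T\not\subseteq K$, then $\bar F_{e'}=\bar G_{e'}=0$. If $T\subseteq K$, then $\bar G_{e'}=\eta\psi_T$, and

$$
\mathbb E_0[F_{e'}\bar G_{e'}\phi_{jb}h_1]=\eta^2\beta_{e'}\,\mathbb E_0[\psi_T^2\phi_{jb}\phi_{j'b'}]=\eta^2\beta_{e'}\,\mathbb I(j'=j,\ b'=b).
$$

Moreover, $\mathbb E_0[G_{e'}\bar F_{e'}\phi_{jb}h_1]=\eta\,\mathbb E_0[\bar F_{e'}\psi_T\phi_{jb}]=0$, because $\bar F_{e'}\psi_T$ is a function of $X_K$. So for ordinal $i$, this term supplies the summands of (4) with $T\ne\emptyset$.

*Fourth term.* The same calculation selects entries with first endpoint $j$ and second endpoint $i$. There are none, since $i<j$.

Adding the four terms proves (4).

**Step 7: Solving for the parameters.** Write (4) as $\eta^{-2}\Gamma=J\beta+r(\beta)$, where $J$ sums over subsets and $\|r(\beta)\|_\infty=O^*(\eta)$. For fixed endpoints, the conditioning sets of core statements are closed under taking subsets. Möbius inversion therefore shows that $J$ is invertible on the space indexed by entries, with $\|J^{-1}\|_{\infty\to\infty}\le2^m$.

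Take $\eta=(D+1)^{-c_0}$. Whatever $c_0>0$ is, we have $\rho^N\le\eta^3$ for large odd $N$, because $D$ grows at most polynomially in $N$. The exponents hidden in $O^*$ do not depend on $c_0$ or $N$. We can thus choose first $c_0$ and then $N$ so that (3) holds and $\|r(\beta)\|_\infty\le2^{-m-1}$ on the whole cube $\|\beta\|_\infty\le1$.

Let $y_e=0$ if the statement of $e$ belongs to $\mathcal M$, and $y_e=2^{-m-1}$ otherwise. The continuous map $\beta\mapsto J^{-1}(y-r(\beta))$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. At this point $\Gamma_e=\eta^2y_e$ for every entry. Together with Steps 4 and 5, this shows that the pattern is $\mathcal M$. ∎

### Proof for proposition 4

Write $X\sim(T_1,\dots,T_r)$ if $(X,T_t\mid T_1,\dots,T_{t-1})$ is accepted for every $t$. By (1), this property survives swapping two neighbors in the list. It therefore depends only on the set $T=\{T_1,\dots,T_r\}$. We use two consequences:

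- **(a)** If $X\sim T$, then $(X,Y\mid Z)$ is accepted whenever $Y\in T$ and $Z\subseteq T\setminus\{Y\}$. To see this, list $Z$ first and $Y$ next.
- **(b)** If $X\sim T$ and $X\perp T'\mid T$ is true, then $X\sim T\cup T'$. This follows from soundness by listing $T'$ last.

Suppose that some false statement is accepted. We show that everything is accepted. All joint distributions constructed below are positive.

**Step 1: Removing the conditioning set.** Let $(X,Y\mid Z)$ be accepted, and choose $x,y,z$ with

$$
c=p(x,y\mid z)-p(x\mid z)p(y\mid z)\ne0.
$$

Add signs $A$ and $B$ that are independent given $(X,Y,Z)$, with conditional means

$$
\tfrac12\,\mathbb I(Z=z)\big(\mathbb I(X=x)-p(x\mid z)\big)
\quad\text{and}\quad
\tfrac12\,\mathbb I(Z=z)\big(\mathbb I(Y=y)-p(y\mid z)\big).
$$

Since $Y\perp A\mid X,Z$ is true, (1) shows that $(Y,A\mid Z)$ is accepted. Since $A\perp B\mid Y,Z$ is true, (1) then shows that $(A,B\mid Z)$ is accepted.

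Also, $A$ is independent of $Z$, because $\mathbb E[A\mid Z]=0$. Hence $A\sim Z$, and so $A\sim Z\cup\{B\}$. By (a), $(A,B\mid\emptyset)$ is accepted. Here $A$ and $B$ are fair signs with $\mathbb E[AB]=p(z)c/4\ne0$.

**Step 2: Amplification.** Suppose that $(X,B\mid\emptyset)$ is accepted for some variable $X$ and some sign $B$ whose conditional means $\mathbb E[B\mid X=x]$ are distinct. We claim that $X\sim T$ for every positive distribution of $(X,T)$ with this margin of $X$.

Let $B_1,\dots,B_N$ be copies of $B$ that are independent given $X$. Each $(X,B_t)$ has the distribution of $(X,B)$, so $B_t\sim\{X\}$. By (b), $B_t\sim\{X,B_1,\dots,B_{t-1}\}$. By (a) and symmetry, $(X,B_t\mid B_1,\dots,B_{t-1})$ is accepted. Hence $X\sim\{B_1,\dots,B_N\}$.

Let $\hat X$ be the level whose conditional mean is closest to the average of the $B_t$. The stochastic matrix $H(x,x')=p(\hat X=x'\mid X=x)$ tends to the identity as $N\to\infty$. Let $\Lambda(x,t)=p(t\mid x)$ be the desired conditional distribution. The rows of $H^{-1}\Lambda$ sum to one, and its entries are positive for large $N$, because those of $\Lambda$ are.

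Draw $T$ from row $\hat X$ of $H^{-1}\Lambda$. Then $(X,T)$ has exactly the desired distribution, and $X\perp T\mid B_1,\dots,B_N$. The claim follows from (b) and (a).

**Step 3: Arbitrary margins.** By Steps 1 and 2, every statement with a fair sign $A$ as an endpoint is accepted. Now let $X$ have any positive distribution. Choose an injective function $f$ with $\mathbb E f(X)=0$ and $|f|<1$, and let $A$ be a sign with $\mathbb E[A\mid X]=f(X)$. Since $A$ is fair, $(X,A\mid\emptyset)$ is accepted. By Step 2 and (a), so is every statement with endpoint $X$.

All auxiliary variables were binary, so the proof also applies when only binary variables are allowed. ∎

### Proof for proposition 5

Let $(X,Z)$ be uniform on $\{\pm1\}^{d+1}$, and let $\epsilon_1,\epsilon_2$ be further independent signs with mean $\rho$. For $f:\{\pm1\}^d\to\{\pm1\}$, define

$$
W=Xf(Z)\epsilon_1,\qquad Y=Wf(Z)\epsilon_2=X\epsilon_1\epsilon_2.
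$$

For every $f$ this distribution is positive. The statement $(X,Y\mid Z)$ is rejected with probability $\pi$. The statement $(X,Y\mid W,Z)$ is true, so it is rejected with probability at most $\alpha$.

It remains to consider $(X,W\mid Z)$. The margins of $(X,Z)$ and $(W,Z)$ are uniform for every $f$, just as they are when all these variables are independent fair signs. Choose $f$ uniformly at random. Given that the $n$ sampled values of $Z$ are distinct, the sampled values of $X$ and $W$ are independent fair signs. The sample of $(X,W,Z)$ is therefore within total variation distance $\binom n2 2^{-d}$ of a fully independent one.

The rejection probability, averaged over $f$, is thus at most $\alpha+n^2/2^{d+1}$, and some $f$ satisfies this bound. A union bound over the three tests completes the proof. ∎
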